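# THE STANDARD RATE FOR EMPIRICAL MEASURES IN KANTOROVICH DISTANCES ON ARBITRARY POLISH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu_n$ be the empirical measure of $n$ independent observations with law $\mu$ on a complete separable metric space. For $1<p<\infty$, we prove that $W_p(\mu_n,\mu)$ is of the standard order $\frac1{\sqrt n}$ if and only if a deterministic functional $J_p(\mu)$ is finite. The same condition is necessary and sufficient for $\sqrt n\,W_p(\mu_n,\mu)$ to converge in law, and we identify the limit. On the real line, $J_p$ is the integral of Bobkov and Ledoux. For $p=2$, the sequence $n\,\mathbb E(W_2^2(\mu_n,\mu))$ always converges in $[0,\infty]$, and a finite limit is the trace of the inverse Laplacian of $\mu$. We also show that, for every $1\le p\le\infty$, the sequence $\sqrt n\,\mathbb E(W_p(\mu_n,\mu))$ is non-decreasing up to an absolute constant.

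*Mathematics Subject Classification.* 60B10, 60F05, 62G30, 49Q22.

## 1 Introduction

This work determines which probability measures are approximated by their empirical measures at the rate $\frac1{\sqrt n}$ in the Kantorovich distances $W_p$, $p>1$.

Let $(E,d)$ be a complete separable metric space, let $\mu$ be a Borel probability measure on $E$, and let $\mu_n=\frac1n\sum_{k=1}^n\delta_{X_k}$, where the $X_k$ are independent with law $\mu$. As usual,

$$W_p^p(\alpha,\beta)=\inf_\pi\int d(x,y)^p\,d\pi(x,y)\in[0,\infty],$$

with $\pi$ ranging over the couplings of $\alpha$ and $\beta$, and $W_\infty=\sup_pW_p$.

On the line, Bobkov and Ledoux [B-L1, Corollary 5.10] proved that, for $1<p<\infty$, the standard rate $\mathbb E(W_p(\mu_n,\mu))=O(\frac1{\sqrt n})$ holds exactly when

$$\int_{-\infty}^\infty\frac{[F(x)(1-F(x))]^{p/2}}{\rho(x)^{p-1}}\,dx\tag{1.1}$$

is finite. Here $F$ is the distribution function of $\mu$ and $\rho$ is the density of its absolutely continuous component. Limit laws on the line were obtained under regularity assumptions on $\rho$ in [B-G-U], [S-J], [B-F]. See also Theorem 2.3 of the survey [B-G-L-R], and [B-K] for the quantile process in $L^1$. These results depend on the order structure of $\mathbb R$. On other spaces, the general bounds of [F-G], [W-B] stop at $n^{-1/2p}$, so they cannot detect the standard rate when $p>1$.

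To describe the general answer, denote by $\mathrm{Lip}_b$ the bounded Lipschitz functions on $E$, and put

$$|\nabla f|(x)=\limsup_{y\to x}\frac{|f(y)-f(x)|}{d(x,y)},$$

with value $0$ at isolated points. Let $q$ be conjugate to $p$, and let $\|\cdot\|_q$ be the norm of $L^q(\mu)$. For $1<p<\infty$, define

$$J_p^{1/p}(\mu)=\sup\bigg\{\mathrm{Tr}\sqrt{\mathrm{Cov}_\mu(f_1,\dots,f_k)}\ :\ \Big\|\Big(\sum_{i=1}^k|\nabla f_i|^2\Big)^{1/2}\Big\|_q\le1\bigg\},\tag{1.2}$$

where $k\ge1$ and $f_i\in\mathrm{Lip}_b$ are arbitrary. On the line, $J_p(\mu)$ equals (1.1).

The main result, Theorem 4.1, is a dichotomy valid for every $\mu$ and every $1<p<\infty$. If $J_p(\mu)=\infty$, then $\sqrt n\,W_p(\mu_n,\mu)\to\infty$ in probability. If $J_p(\mu)<\infty$, this sequence converges in law to the dual Sobolev norm of the $\mu$-Brownian bridge, and

$$\gamma_q^{-1}J_p^{1/p}(\mu)\le\lim_{n\to\infty}\sqrt n\,\big[\mathbb E\big(W_p^p(\mu_n,\mu)\big)\big]^{1/p}\le\gamma_p\,J_p^{1/p}(\mu).$$

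Here $\gamma_r$ is the $L^r$ norm of a standard normal variable. For $p=2$ the two bounds agree. When they are finite,

$$\lim_{n\to\infty}n\,\mathbb E\big(W_2^2(\mu_n,\mu)\big)=\sum_k\frac1{\lambda_k},$$

where the $\lambda_k$ are the non-zero eigenvalues of the Laplacian of $(E,d,\mu)$. That this Laplacian is linear is part of the conclusion.

The second result, Theorem 5.1, concerns fixed sample sizes. There is an absolute constant $C$ such that, for every $\mu$, every $1\le p\le\infty$ and all $m\le n$,

$$\sqrt m\;\mathbb E\big(W_p(\mu_m,\mu)\big)\le C\sqrt n\;\mathbb E\big(W_p(\mu_n,\mu)\big).$$

The case $m=p=1$ is the familiar fact that the standard rate cannot be beaten [B-L1, Theorem 3.1]. The theorem says that it cannot be beaten over any range of sample sizes. It also yields a Gaussian criterion for the standard rate in $W_\infty$. We do not obtain a deterministic criterion or a limit law at the endpoints $p=1,\infty$.

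The linearization of $W_p$ by a dual Sobolev norm is well known. It underlies the predictions of [C-L-P-S], the two-dimensional asymptotics of [A-S-T], [A-G-G-T], the inequalities of [P], [L], and the limit theorems of [G-K-N-R] for smoothed measures. Two obstacles arise in our setting. Sobolev norms on a metric space need not be subspace norms of $L^q$, and there is no heat kernel with which to smooth $\mu_n$.

Section 2 collects the tools, among them a subsampling device that replaces smoothing. Section 3 removes the first obstacle by showing that the standard rate leaves room for only one direction of differentiation at almost every point. Sections 4 and 5 prove the two theorems, and Section 6 gives examples.

Throughout, $\xi(f)=\int f\,d\xi$, and $L_0^2$ is the space of centered functions in $L^2(\mu)$, with scalar product $\langle\cdot,\cdot\rangle$. The $g_i$ are independent standard normal variables and the $\varepsilon_i$ are independent random signs. Standard facts on symmetrization and Gaussian processes may be found in [L-T].

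## 2 Generalities on subsamples and linearization

This section first relates empirical measures of different sizes, and then compares $W_p$ with a dual Sobolev norm.

### 2.1 Subsamples

Let $1\le p<\infty$. The cost $W_p^p$ is jointly convex. By sampling from an optimal plan, the empirical measures of two laws $\alpha,\beta$ can be coupled so that

$$\mathbb E\big(W_p^p(\alpha_n,\beta_n)\big)\le W_p^p(\alpha,\beta).\tag{2.1}$$

Hence $\mathbb E(W_p(\mu_n,\mu))$ and $[\mathbb E(W_p^p(\mu_n,\mu))]^{1/p}$ are $2$-Lipschitz in $\mu$ with respect to $W_p$. Approximation by finitely supported measures shows that they tend to $0$ when $\mu$ has a finite $p$-th moment.

Assume this moment is finite. Let $N=\Lambda m$ with integers $\Lambda,m\ge1$, and index a sample of size $N$ as $X_{ju}$, $j\le m$, $u\le\Lambda$. Write a measurably chosen optimal plan between $\mu_N$ and $\mu$ as $\frac1N\sum\delta_{X_{ju}}\otimes\kappa_{ju}$. The $\kappa_{ju}$ are probability measures with average $\mu$. They therefore have bounded densities with respect to $\mu$, and by Jensen's inequality

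$$\frac1N\sum_{j,u}\big(\kappa_{ju}(f)-\mu(f)\big)^2\le\mathrm{Var}_\mu(f).\tag{2.2}$$

Let $U_1,\dots,U_m$ be uniform on $\{1,\dots,\Lambda\}$, independent of each other and of the sample. Set

$$\mu_m=\frac1m\sum_j\delta_{X_{jU_j}},\qquad\kappa=\frac1m\sum_j\kappa_{jU_j}.$$

Then $\mu_m$ is the empirical measure of a sample of size $m$. Denote by $\mathbb E'$ the conditional expectation given the $X_{ju}$.

**Lemma 2.1** (Subsampling). *We have $\mathbb E'(W_p^p(\mu_m,\kappa))\le W_p^p(\mu_N,\mu)$. For every seminorm and every $r\ge1$,*

$$\mathbb E'\|\kappa-\mu\|^r\le\mathbb E'\Big\|\frac2m\sum_{j,u}\varepsilon_{ju}(\kappa_{ju}-\mu)\Big\|^r.$$

*Proof.* The plan $\frac1m\sum_j\delta_{X_{jU_j}}\otimes\kappa_{jU_j}$ has conditional mean cost $W_p^p(\mu_N,\mu)$. The terms $\kappa_{jU_j}-\mu$ are conditionally independent, and their sum is centered. Symmetrize this sum, and then add the missing signed terms by Jensen's inequality. □

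This is a transport version of the halving arguments of discrepancy theory.

### 2.2 The dual Sobolev norm

For $1<p\le\infty$, let $\mathcal B_p=\{f\in\mathrm{Lip}_b:\|\nabla f\|_q\le1\}$. For a signed measure $\xi$ of total mass zero, put

$$\|\xi\|_{-1,p}=\sup_{f\in\mathcal B_p}\xi(f).$$

Let $G$ be the $\mu$-Brownian bridge, that is, the centered Gaussian process on $L^2(\mu)$ with covariance $\mathrm{Cov}_\mu$. Put

$$Z_p=\sup_{f\in\mathcal B_p}|G(f)|,\qquad\Gamma_p=\big[\mathbb E(Z_p^p)\big]^{1/p}\quad(p<\infty).$$

Gaussian suprema are taken over a countable subset dense in $L^2(\mu)$. The same subset computes $\|a\mu\|_{-1,p}$ for $a\in L_0^2$. By the zero-one law and Fernique's theorem, $Z_p$ is either a.s. infinite or has all moments.

If $H$ is a centered Gaussian process, linear in $f$, with $\mathbb E(H(f)^2)\le\mathrm{Var}_\mu(f)$, then $G$ has the law of $H$ plus an independent centered process. Thus, for every countable class $\mathcal F$ and $r\ge1$,

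$$\mathbb E\sup_{\mathcal F}|H(f)|^r\le\mathbb E\sup_{\mathcal F}|G(f)|^r.\tag{2.3}$$

The next lemma is the metric form of inequalities of Peyre [P] and Ledoux [L]. The proof is the Hopf-Lax argument of [Ku], [A-G-S].

**Lemma 2.2** (Upper bound). *Let $1<p<\infty$, $0<\theta\le1$, and let $\alpha,\beta$ be probability measures with $\beta\ge\theta\mu$. Then*

$$W_p(\alpha,\beta)\le p\,\theta^{-1/q}\,\|\alpha-\beta\|_{-1,p}.$$

*If also $\alpha\ge\theta\mu$, the factor $p$ may be omitted.*

*Proof.* Assume that $A=\|\alpha-\beta\|_{-1,p}$ is finite, and put $\alpha_t=(1-t)\beta+t\alpha$. For $f\in\mathrm{Lip}_b$, the function

$$Q_tf(x)=\inf_y\Big[f(y)+\frac{d(x,y)^p}{p\,t^{p-1}}\Big],\qquad Q_0f=f,$$

is bounded and Lipschitz on $[0,1]\times E$. For each $x$, it satisfies $\frac{d}{dt}Q_tf\le-\frac1q|\nabla Q_tf|^q$ for a.e. $t$ [A-G-S, Section 3]. If $\alpha,\beta\ge\theta\mu$, then for a.e. $t$,

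$$\frac d{dt}\,\alpha_t(Q_tf)\le A\,\|\nabla Q_tf\|_q-\frac\theta q\,\|\nabla Q_tf\|_q^q\le\frac1p\,\theta^{1-p}A^p.$$

By Kantorovich duality, $\frac1pW_p^p(\alpha,\beta)=\sup_f[\alpha(Q_1f)-\beta(f)]$, and the second claim follows.

In general $\alpha_t\ge(1-t)\theta\mu$. Apply the second claim along finer and finer subdivisions of $[0,s]$, $s<1$, to get

$$W_p(\alpha_s,\beta)\le\theta^{-1/q}A\int_0^1(1-t)^{-1/q}\,dt=p\,\theta^{-1/q}A.$$

Let $s\to1$ and use lower semicontinuity. □

**Lemma 2.3** (Lower bound). *For $1<p\le\infty$ and $t>0$,*

$$\limsup_{n\to\infty}\mathbb P\big\{\sqrt n\,W_p(\mu_n,\mu)\le t\big\}\le\mathbb P\{Z_p\le t\}.$$

*Proof.* Fix $f\in\mathcal B_p$. Let $\ell_r(x)$ be the supremum of $|f(y)-f(x)|/d(x,y)$ over $0<d(x,y)<r$, so that $\ell_r\downarrow|\nabla f|$ as $r\downarrow0$. Write $W=W_p(\mu_n,\mu)$. An optimal plan gives mass at most $W/r$ to $\{d\ge r\}$. By Hölder's inequality,

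$$|\mu_n(f)-\mu(f)|\le W\big(\|\ell_r\|_q+\|f\|_{\rm Lip}(W/r)^{1/q}\big).$$

Given a finite class $\mathcal F\subset\mathcal B_p$ and $\delta>0$, it follows that, for large $n$, the event $\sqrt n\,W\le t$ implies $\max_{\mathcal F}\sqrt n\,|\mu_n(f)-\mu(f)|\le(1+\delta)t$. Apply the central limit theorem, let $\delta\to0$, and enlarge $\mathcal F$. □

## 3 The functional $J_p(\mu)$

In this section $1<p<\infty$. We compare $J_p(\mu)$ with $\Gamma_p$, and show that a finite $J_p(\mu)$ is always an integral of the same type as (1.1).

**Theorem 3.1** (Structure of $J_p$). *For every $\mu$,*

$$\gamma_q^{-1}J_p^{1/p}(\mu)\le\Gamma_p\le\gamma_p\,J_p^{1/p}(\mu).\tag{3.1}$$

*If these quantities are finite, the following hold.*

*a) There are a linear map $\partial:\mathrm{Lip}_b\to L^\infty(\mu)$ with $|\partial f|\le|\nabla f|$ a.e., and a measurable map $y\mapsto v_y\in L_0^2$, such that*

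$$f-\mu(f)=\int v_y\,\partial f(y)\,d\mu(y)\quad(f\in\mathrm{Lip}_b),\qquad J_p(\mu)=\int\mathrm{Var}_\mu(v_y)^{p/2}\,d\mu(y).$$

*b) For $a\in L_0^2$ and $f\in\mathrm{Lip}_b$, we have $|\langle a,f\rangle|\le\|a\mu\|_{-1,p}\,\|\partial f\|_q$.*

*c) If $P_k$ is the projection onto the first $k$ vectors of an orthonormal basis $(e_i)$ of $L_0^2$, then*

$$\tau_k=\Big[\mathbb E\sup_{f\in\mathcal B_p}|G(f-P_kf)|^p\Big]^{1/p}\to0.$$

The essential point is that $\partial f$ is real-valued, whatever the space $E$.

Call $a_1,\dots,a_k\in L_0^2$ a *Bessel system* if $\sum\langle a_i,h\rangle^2\le\mathrm{Var}_\mu(h)$ for all $h$. Equivalently, $\|\sum c_ia_i\|_2^2\le\sum c_i^2$ for all scalars $c_i$. By trace duality,

$$\mathrm{Tr}\sqrt{\mathrm{Cov}_\mu(f_1,\dots,f_k)}=\max\sum_i\langle a_i,f_i\rangle,\tag{3.2}$$

the maximum being over Bessel systems. For such a system, the random measure $H=\sum g_ia_i\mu$ satisfies, by (2.3),

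$$\mathbb E\|H\|_{-1,p}^p\le\Gamma_p^p,\qquad\sum_i\langle a_i,f_i\rangle=\mathbb E\,H\Big(\sum_ig_if_i\Big).\tag{3.3}$$

### 3.1 Planar images

The first step is the logarithmic divergence of Ajtai, Komlós and Tusnády [A-K-T], in a Fourier form close to [B-L2].

**Lemma 3.2.** *If $J_p(\mu)$ or $\Gamma_p$ is finite, then the image $\Phi_\#\mu$ under every bounded Lipschitz map $\Phi:E\to\mathbb R^2$ is singular with respect to Lebesgue measure.*

*Proof.* Suppose not. After an affine change, $\Phi$ takes values in $[0,1]^2$, and the restriction of $\Phi_\#\mu$ to some set $S$ of positive area has a positive density $\rho$. For $k\in\{1,\dots,M\}^2$, let

$$\varphi_k(x)=\sqrt2\cos(2\pi k\cdot x),\qquad f_k=|k|^{-2}\varphi_k\circ\Phi,$$

and let $a_k$ be $(\mathbb 1_S\rho^{-1/2}\varphi_k)\circ\Phi$ minus its mean. The $\varphi_k$ are orthonormal on the square, so $(a_k)$ is a Bessel system. By the Riemann-Lebesgue lemma, as $|k|\to\infty$,

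$$\langle a_k,\varphi_k\circ\Phi\rangle=\int_S\sqrt\rho\,\varphi_k^2\,dx-\mu(\varphi_k\circ\Phi)\int_S\sqrt\rho\,\varphi_k\,dx\ \longrightarrow\ \int_S\sqrt\rho\,dx>0.$$

Thus $\sum\langle a_k,f_k\rangle\ge c\log M$ for large $M$.

On the other hand, $|\nabla(\varphi\circ\Phi)|\le\|\Phi\|_{\rm Lip}\,|\nabla\varphi|\circ\Phi$ for smooth $\varphi$. Hence, at every point,

$$\sum_k|\nabla f_k|^2\le C\log M,\qquad\mathbb E\Big|\nabla\sum_kg_kf_k\Big|^q\le C(\log M)^{q/2}.$$

By (3.2), and by (3.3) with Hölder's inequality, both $J_p^{1/p}(\mu)$ and $\Gamma_p$ are at least $c'\sqrt{\log M}$. Let $M\to\infty$. □

### 3.2 Derivations

Following the point of view of [We], [Gi], call a linear map $b:\mathrm{Lip}_b\to L^1(\mu)$ a *derivation* if $|b(f)|\le h\,|\nabla f|$ a.e. for all $f$, with some $h\in L^p(\mu)$, $h\geq 0$. The least such $h$ is denoted by $|b|$. We say that $b$ *represents* $a\in L_0^2$ if $\int b(f)\,d\mu=\langle a,f\rangle$ for all $f\in\mathrm{Lip}_b$.

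Derivations obey the chain rule. Indeed, let $\Phi=(f_1,\dots,f_k)$ and $\varphi\in C^1(\mathbb R^k)$. Almost everywhere, for all $c\in\mathbb Q^k$,

$$|b(\varphi\circ\Phi)-c\cdot b(\Phi)|\le|b|\,\|\Phi\|_{\rm Lip}\,|\nabla\varphi(\Phi)-c|.$$

So $b(\varphi\circ\Phi)=\nabla\varphi(\Phi)\cdot b(\Phi)$. The Leibniz rule is a special case.

**Lemma 3.3** (Existence). *Let $a_1,\dots,a_k\in L_0^2$ and $A<\infty$ satisfy*

$$\sum_i\langle a_i,f_i\rangle\le A\,\Big\|\Big(\sum_i|\nabla f_i|^2\Big)^{1/2}\Big\|_q\qquad\text{for all }f_i\in\mathrm{Lip}_b.$$

*Then the $a_i$ are represented by derivations $b_i$ with $\|(\sum|b_i|^2)^{1/2}\|_p\le A$.*

*Proof.* Consider the maps $x\mapsto u^x\in(\mathrm{Lip}_b)^k$ that take finitely many values, each on a Borel set. Equip this space with the seminorm

$$\|u\|^q=\int\Big(\sum_i|\nabla u_i^x|(x)^2\Big)^{q/2}d\mu(x).$$

By the Hahn-Banach theorem, the functional $\sum\langle a_i,f_i\rangle$ extends from the constant maps to a linear functional $\ell$ with $|\ell(u)|\le A\|u\|$.

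Fix $i$ and $f$, and evaluate $\ell$ on the map with $i$-th component $\mathbb 1_B(x)f$ and other components zero. The result is additive in $B$ and bounded by $A\|\mathbb 1_B|\nabla f|\|_q$. It is therefore a measure with a density $b_i(f)\in L^1(\mu)$. This density is linear in $f$ and vanishes a.e. where $|\nabla f|=0$. By linearity, $\ell(u)=\int\sum_ib_i(u_i^x)(x)\,d\mu(x)$.

For a finite class $\mathcal F$, let $r_i(x)=\max_{f\in\mathcal F}|b_i(f)(x)|/|\nabla f|(x)$, with $0/0=0$, and let $f_i^x$ attain the maximum. Given non-negative $h_i\in L^q(\mu)$, take $u_i^x=c_i(x)f_i^x$. Here the $c_i$ are simple functions with the sign of $b_i(f_i^x)(x)$, whose moduli increase to $h_i/|\nabla f_i^x|$ on $\{r_i>0\}$ and vanish elsewhere. In the limit,

$$\int\sum_ih_ir_i\,d\mu\le A\,\Big\|\Big(\sum_ih_i^2\Big)^{1/2}\Big\|_q.$$

Thus $\|(\sum r_i^2)^{1/2}\|_p\le A$. Pass to the essential supremum over the directed family of finite classes $\mathcal F$. □

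We use the following theorem of De Philippis and Rindler [DP-R, Corollary 1.12], in dimension two.

*Let $T_1,T_2$ be finite $\mathbb R^2$-valued measures on $\mathbb R^2$ whose divergences are finite measures. Let $\sigma$ be a finite positive measure with $\sigma\ll|T_1|$ and $\sigma\ll|T_2|$. If the directions of $T_1$ and $T_2$ are linearly independent $\sigma$-a.e., then $\sigma$ is absolutely continuous.*

Applying it to Lipschitz images of metric spaces is an idea of [DP-M-R].

**Lemma 3.4** (One direction). *Suppose that the conclusion of Lemma 3.2 holds. Then there is a derivation $\partial$ with $|\partial|\le1$ such that every derivation $b$ representing an element of $L_0^2$ has the form $b=v\,\partial$, with a real function $v$ satisfying $|v|=|b|$.*

*Proof.* Let $b_1,b_2$ represent $a_1,a_2$, and let $\Phi=(f_1,f_2)$ with $f_j\in\mathrm{Lip}_b$. We claim that the matrix $M=(b_i(f_j))$ is a.e. singular.

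Otherwise, its essential range contains an invertible matrix, which a linear change of $\Phi$ turns into the identity $I$. The set $B=\{\|M-I\|\le\frac14\}$, defined with the operator norm, then has positive measure. Approximating $\mathbb 1_B$ in $L^1((1+\|M\|)\mu)$, we find a Lipschitz function $\chi:E\to[0,1]$ with

$$\int\chi\,\|M-I\|\,d\mu<\frac12\int\chi\,d\mu.$$

Put $\nu=\Phi_\#(\chi\mu)$ and write $\Phi_\#(\chi M\mu)=\overline M\nu$. Then $\int\|\overline M-I\|\,d\nu<\frac12\nu(\mathbb R^2)$, so $\overline M$ is invertible on a set $S$ with $\nu(S)>0$. For smooth $\varphi$, the rows $T_i$ of $\overline M\nu$ satisfy

$$\int\nabla\varphi\cdot dT_i=\int\chi\,b_i(\varphi\circ\Phi)\,d\mu=\int\varphi\circ\Phi\;\big(\chi a_i-b_i(\chi)\big)\,d\mu.$$

Their divergences are thus finite measures, and $\nu|_S$ is absolutely continuous. Since $\nu\le\Phi_\#\mu$, this contradicts the hypothesis and proves the claim.

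Now choose representing derivations $b_1,b_2,\dots$ such that the union of the sets $\{|b_j|>0\}$ has maximal measure. Partition this union into sets $S_j\subset\{|b_j|>0\}$. Put $\partial=b_j/|b_j|$ on $S_j$, and $\partial=0$ elsewhere.

Any representing derivation $b$ vanishes a.e. off the union. By the claim, $b(f)\,\partial h=b(h)\,\partial f$ a.e. for all $f,h$. Since $|\partial|=1$ on the union, it is covered up to a null set by countably many sets $\{\partial h_l\ne0\}$. On these sets, take $v=b(h_l)/\partial h_l$. □

*Proof of Theorem 3.1.* We may assume that $J_p(\mu)$ or $\Gamma_p$ is finite, so that Lemma 3.4 provides $\partial$. Lemma 3.3 with $k=1$ then gives the inequality in b) whenever $\|a\mu\|_{-1,p}<\infty$.

If $\Gamma_p<\infty$, this inequality and (3.3) yield, for any Bessel system,

$$\sum_i\langle a_i,f_i\rangle\le\Gamma_p\Big[\mathbb E\Big\|\sum_ig_i\,\partial f_i\Big\|_q^q\Big]^{1/q}=\gamma_q\Gamma_p\Big\|\Big(\sum_i(\partial f_i)^2\Big)^{1/2}\Big\|_q.$$

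This proves the left inequality of (3.1).

Suppose now that $J_p(\mu)<\infty$. The case $k=1$ of (1.2) gives

$$\|a\mu\|_{-1,p}\le J_p^{1/p}(\mu)\,\|a\|_2,\qquad a\in L_0^2,\tag{3.4}$$

which completes b). Apply Lemmas 3.3 and 3.4 to $e_1,\dots,e_k$, and take a weak limit point in $L^p(\mu;\ell^2)$ as $k\to\infty$. We obtain functions $w_i$ with

$$\langle e_i,f\rangle=\int w_i\,\partial f\,d\mu,\qquad\int\Big(\sum_iw_i^2\Big)^{p/2}d\mu\le J_p(\mu).$$

Put $v_y=\sum_iw_i(y)e_i$. This gives the representation in a), with $\int\mathrm{Var}_\mu(v_y)^{p/2}d\mu\le J_p(\mu)$. Equality follows from Hölder's inequality, since for a Bessel system

$$\sum_i\langle a_i,f_i\rangle=\int\sum_i\langle a_i,v_y\rangle\,\partial f_i(y)\,d\mu(y)\le\int\|v_y\|_2\Big(\sum_i|\nabla f_i|(y)^2\Big)^{1/2}d\mu(y).$$

Finally, with $g_i=G(e_i)$, we have $G(f-P_kf)=\int\big(\sum_{i>k}g_iw_i\big)\partial f\,d\mu$ a.s. Therefore

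$$\tau_k^p\le\gamma_p^p\int\Big(\sum_{i>k}w_i^2\Big)^{p/2}d\mu.$$

For $k=0$ this is the right inequality of (3.1). Letting $k\to\infty$ gives c). □

## 4 Standard rate and limit theorem

We can now state and prove the main result. The upper bound comes first, then the limit law, and then the quadratic case.

**Theorem 4.1** (Characterization of the standard rate). *Let $\mu$ be a Borel probability measure on a complete separable metric space, and let $1<p<\infty$. The following are equivalent:*

*a) $J_p(\mu)<\infty$;*

*b) $[\mathbb E(W_p^p(\mu_n,\mu))]^{1/p}=O(\frac1{\sqrt n})$;*

*c) $\sqrt n\,W_p(\mu_n,\mu)$ converges in law to a finite random variable;*

*d) $\sqrt n\,W_p(\mu_n,\mu)$ does not tend to infinity in probability.*

*In this case, the limit in c) is $Z_p$, and $n^{p/2}\,\mathbb E(W_p^p(\mu_n,\mu))\to\Gamma_p^p$. Moreover, for every $n\ge1$,*

$$\big[\mathbb E\big(W_p^p(\mu_n,\mu)\big)\big]^{1/p}\le\frac{13\,p\,\Gamma_p}{\sqrt n}\le\frac{13\,p\,\gamma_p}{\sqrt n}\,J_p^{1/p}(\mu).\tag{4.1}$$

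Each of b) and c) implies d). Under d), Lemma 2.3 shows that $Z_p$ is finite with positive probability. Then $\Gamma_p<\infty$, and (3.1) gives a). In the next two paragraphs we assume a) and prove the remaining assertions.

### 4.1 The upper bound

Let $B$ be a ball of positive measure. By Lemma 2.2 and (3.4), $W_p(\mu(\cdot\,|B),\mu)<\infty$. Hence $\mu$ has a finite $p$-th moment, and $D_n=[\mathbb E(W_p^p(\mu_n,\mu))]^{1/p}$ tends to $0$.

Use the construction of Section 2.1 with $m=n$, and put $\xi=\kappa-\mu$. Lemma 2.1 gives

$$D_n\le D_{\Lambda n}+\big[\mathbb E\big(W_p^p(\kappa,\mu)\big)\big]^{1/p}.\tag{4.2}$$

In the second part of that lemma, the signs may be replaced by Gaussian variables at the cost of a factor $\sqrt{\pi/2}$. By (2.2), the comparison (2.3) applies conditionally to $N^{-1/2}\sum g_{ju}(\kappa_{ju}-\mu)$. So, for every countable $\mathcal F\subset L^2(\mu)$ and $r\ge1$,

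$$\Big[\mathbb E\sup_{\mathcal F}|\xi(f)|^r\Big]^{1/r}\le\sqrt{\frac{2\pi\Lambda}n}\,\Big[\mathbb E\sup_{\mathcal F}|G(f)|^r\Big]^{1/r}.\tag{4.3}$$

With $\Lambda=2$, Lemma 2.2 now yields $D_n\le D_{2n}+p\,\Gamma_p\sqrt{4\pi/n}$. Sum along $n,2n,4n,\dots$. Since $\sqrt{4\pi}/(1-2^{-1/2})<13$, we obtain (4.1).

### 4.2 Convergence in law

Choose a basis $(e_i)$ of $L_0^2$ consisting of bounded functions, and fix $\Lambda$, $k$ and $0<\delta<1$. Let

$$\xi'=\sum_{i\le k}\xi(e_i)\,e_i\,\mu,$$

so that $(\xi-\xi')(f)=\xi(f-P_kf)$. By (4.3),

$$\sqrt n\,\big[\mathbb E\|\xi-\xi'\|_{-1,p}^p\big]^{1/p}\le\sqrt{2\pi\Lambda}\;\tau_k.$$

Conditionally on the large sample, the vector $\sqrt n\,(\xi(e_i))_{i\le k}$ is a normalized sum of $n$ independent centered vectors. Their coordinates are bounded by $2\max_{i\le k}\|e_i\|_\infty$. By (2.2), the covariance of the sum is at most the identity, and each of its moments is bounded uniformly in $n$ and in the sample.

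Take any sequence of realizations of the large sample with $n\to\infty$. Along a subsequence the covariances converge, and Lindeberg's theorem applies, with convergence of moments. By (3.4) and (2.3), the limit of $n^{p/2}\,\mathbb E'\|\xi'\|_{-1,p}^p$ is at most $\Gamma_p^p$. As the realizations were arbitrary, this bound is uniform, and

$$\limsup_{n\to\infty}\sqrt n\,\big[\mathbb E\|\xi'\|_{-1,p}^p\big]^{1/p}\le\Gamma_p.$$

The event $\Omega_n=\{|\xi'|\le\delta\mu\}$ has probability tending to one. On it, $\mu+\xi'$ is a probability measure bounded below by $(1-\delta)\mu$. Apply the two parts of Lemma 2.2 to the pairs $(\mu+\xi',\mu)$ and $(\kappa,\mu+\xi')$:

$$W_p(\kappa,\mu)\le\frac1{1-\delta}\big(\|\xi'\|_{-1,p}+p\,\|\xi-\xi'\|_{-1,p}\big).$$

Off $\Omega_n$, use $W_p(\kappa,\mu)\le p\|\xi\|_{-1,p}$. This contribution is negligible, because $\sqrt n\,\|\xi\|_{-1,p}$ is bounded in $L^{2p}(\mathbb P)$ by (4.3). Hence, by (4.2) and (4.1),

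$$\limsup_{n\to\infty}\sqrt n\,D_n\le\frac{13\,p\,\Gamma_p}{\sqrt\Lambda}+\frac{\Gamma_p+p\sqrt{2\pi\Lambda}\,\tau_k}{1-\delta}.$$

Let $\delta\to0$ and $k\to\infty$, using Theorem 3.1 c), and then let $\Lambda\to\infty$. This gives $\limsup\sqrt n\,D_n\le\Gamma_p$.

The sequence $\sqrt n\,W_p(\mu_n,\mu)$ is thus tight, and any limit $Z$ along a subsequence satisfies $\mathbb E(Z^p)\le\mathbb E(Z_p^p)$. By Lemma 2.3, $Z$ stochastically dominates $Z_p$. The two therefore have the same law. Convergence of the $p$-th moments follows from Fatou's lemma, and Theorem 4.1 is proved. □

### 4.3 The quadratic case

The Cheeger energy of $f\in L^2(\mu)$ is

$$\mathcal E(f)=\inf\Big\{\liminf_{j\to\infty}\int|\nabla f_j|^2d\mu\ :\ f_j\in\mathrm{Lip}_b,\ f_j\to f\text{ in }L^2(\mu)\Big\}.$$

On a general metric space it need not be a quadratic form.

**Corollary 4.2** (Spectral formula). *For every $\mu$,*

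$$\lim_{n\to\infty}n\,\mathbb E\big(W_2^2(\mu_n,\mu)\big)=J_2(\mu)\in[0,\infty].$$

*The limit is finite if and only if $\mathcal E(f)=\sum_k\lambda_k\langle f,e_k\rangle^2$ for an orthonormal basis $(e_k)$ of $L_0^2$ and numbers $\lambda_k>0$ with $\sum1/\lambda_k<\infty$. In that case,*

$$J_2(\mu)=\sum_k\frac1{\lambda_k},\qquad n\,W_2^2(\mu_n,\mu)\to\sum_k\frac{g_k^2}{\lambda_k}\quad\text{in law}.$$

*Proof.* The first assertion follows from Theorem 4.1 and (3.1), since $\gamma_2=1$. The energy $\mathcal E$ is convex, lower semicontinuous and invariant under addition of constants. For $a\in L_0^2$,

$$\sup_f\big[2\langle a,f\rangle-\mathcal E(f)\big]=\|a\mu\|_{-1,2}^2.$$

Let $J_2(\mu)<\infty$. Let $Ta$ be the orthogonal projection of the function $y\mapsto\langle a,v_y\rangle$ onto the closure of $\partial(\mathrm{Lip}_b)$ in $L^2(\mu)$. By Theorem 3.1 a), $T$ is a Hilbert-Schmidt operator on $L_0^2$, and $\langle a,f\rangle=\langle Ta,\partial f\rangle$. In particular, $T$ is injective. The bound $|\partial f|\le|\nabla f|$ and Theorem 3.1 b) give $\|a\mu\|_{-1,2}=\|Ta\|_2$.

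Diagonalize $T^*T$, with eigenvalues $1/\lambda_k$. Legendre duality gives the formula for $\mathcal E$, and Theorem 3.1 c) gives $Z_2^2=\sum g_k^2/\lambda_k$.

Conversely, if $\mathcal E$ has the stated form, then $Z_2^2\le\sum g_k^2/\lambda_k<\infty$ by the Cauchy-Schwarz inequality. □

## 5 Comparison of sample sizes

This section requires no assumption on $J_p$, and its constants do not depend on $p$.

**Theorem 5.1** (Almost monotonicity). *There is an absolute constant $C$ such that, for every Borel probability measure $\mu$ on a complete separable metric space, every $1\le p\le\infty$ and all $1\le m\le n$,*

$$\sqrt m\;\mathbb E\big(W_p(\mu_m,\mu)\big)\le C\sqrt n\;\mathbb E\big(W_p(\mu_n,\mu)\big).$$

**Corollary 5.2** (Two-sided bounds, including $W_\infty$). *For every $\mu$ and $1<p\le\infty$,*

$$\mathbb E(Z_p)\le\liminf_{n\to\infty}\sqrt n\;\mathbb E\big(W_p(\mu_n,\mu)\big)\le\sup_{n\ge1}\sqrt n\;\mathbb E\big(W_p(\mu_n,\mu)\big)\le C\,\mathbb E(Z_p).$$

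*In particular, the standard rate holds in $W_\infty$ if and only if $Z_\infty<\infty$ a.s.*

The lower bound follows from Lemma 2.3 and Fatou's lemma. For $p<\infty$, the upper bound follows by letting $n\to\infty$ in Theorem 5.1 and using Theorem 4.1. Since $Z_p\le Z_\infty$ a.s., we may then let $p\to\infty$.

### 5.1 A cancellation lemma

Write $W=W_p$, with $p<\infty$. All measures in the next statement are probability measures.

**Lemma 5.3.** *a) If $\alpha-\beta=t(\sigma-\sigma')$ with $t>0$, and $\alpha,\beta\ge\theta\lambda$ with $\theta>0$, then*

$$W(\alpha,\beta)\le\lceil t/\theta\rceil\,\big(W(\sigma,\lambda)+W(\sigma',\lambda)\big).$$

*b) If $\lambda\le K\alpha$ for an integer $K$, then for every $\nu$,*

$$W(\alpha,\nu)\le(2K+1)\,W\Big(\frac{\alpha+\nu}2,\nu\Big)+4K\,W(\lambda,\nu).$$

*Proof.* a) Divide the segment from $\beta$ to $\alpha$ into $k=\lceil t/\theta\rceil$ equal steps, with endpoints $\alpha_j$, and put $s=t/k\le\theta$. The measure

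$$(\alpha_j-s\lambda)+s\sigma=(\alpha_{j+1}-s\lambda)+s\sigma'$$

is within $W(\sigma,\lambda)$ of $\alpha_j$ and within $W(\sigma',\lambda)$ of $\alpha_{j+1}$.

b) Let $\beta=\frac12(\alpha+\nu)$. Then $\alpha-\beta=\beta-\nu$ and $\alpha,\beta\ge\lambda/(2K)$. Apply a) and the triangle inequality. □

### 5.2 Proof of Theorem 5.1

By monotone convergence, we may assume $p<\infty$. If $\mu$ has no finite $p$-th moment, both sides are infinite. Otherwise, by (2.1), we may assume that $E$ is finite, has at least two points, and is the support of $\mu$.

Fix $n$, and put $R=64\,\mathbb E(W(\mu_n,\mu))$ and $\Lambda=2^{18}$. The letter $C$ denotes absolute constants.

*Step 1: a norm adapted to the sample size $n$.* The differences $\sigma-\sigma'$ of probability measures within distance $R$ of $\mu$ form the unit ball of a norm $\|\cdot\|$ on the measures of total mass zero. By Lemma 5.3 a),

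$$W(\alpha,\beta)\le2\Big(1+\frac{\|\alpha-\beta\|}\theta\Big)\big(R+W(\lambda,\mu)\big)\qquad\text{if }\alpha,\beta\ge\theta\lambda.\tag{5.1}$$

We first remove a small set, so as to control expectations in this norm. Primes denote independent copies. By Markov's inequality, $\mathbb P\{\|\mu_n-\mu_n'\|>1\}\le\frac1{32}$. Lévy's inequality gives

$$\mathbb P\Big\{\max_{i\le n}\|\delta_{X_i}-\delta_{X_i'}\|>n\Big\}\le\frac1{16}.$$

So there is a point $x_0$ such that $E_0=\{x:\|\delta_x-\delta_{x_0}\|\le n\}$ satisfies $\mu(E_0)^n\ge\frac{15}{16}$. Let $\nu=\mu(\cdot\,|E_0)$. Then $\nu^{\otimes n}\le2\mu^{\otimes n}$, and hence $\mathbb P\{W(\nu_n,\mu)>R\}\le\frac1{32}$.

The difference $S=\nu_n-\nu_n'$ is a sum of independent symmetric terms of norm at most $2$, and $\mathbb P\{\|S\|>1\}\le\frac1{16}$. The Hoffmann-Jørgensen inequality reads

$$\mathbb P\{\|S\|>2t+2\}\le4\,\mathbb P\{\|S\|>t\}^2.$$

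Integrating over $t\ge1$ gives $\mathbb E\|S\|\le4+\frac12\mathbb E\|S\|$. By Jensen's inequality and averaging over subsamples,

$$\mathbb E\|\nu_M-\nu\|\le8\qquad\text{for all }M\ge n.\tag{5.2}$$

Let $\lambda$ be the mean of $\nu_n$ conditionally on $W(\nu_n,\mu)\le R$. Then $W(\lambda,\mu)\le R$, $\lambda\le2\nu\le4\mu$, and $\|\nu-\mu\|\le\|\nu-\lambda\|+1\le17$. By (5.1), $W(\nu,\mu)\le CR$.

Put $u_M=\mathbb E(W(\nu_M,\nu))$. By (2.1), $u_n\le CR$, and it is enough to prove that

$$V=\max_{M\le\Lambda n}\sqrt M\,u_M\le CR\sqrt n.\tag{5.3}$$

Taking $\lambda=\nu$ in (5.1), we also have

$$W(\alpha,\nu)\le CR\,\big(1+\theta^{-1}\|\alpha-\nu\|\big)\qquad\text{if }\alpha\ge\theta\nu.\tag{5.4}$$

For $n\le M\le\Lambda n$, apply Lemma 5.3 b) with $\alpha=\nu_M$, $\lambda=\nu_n$ and $K=\Lambda$. Together with (5.2) and (5.4), this gives

$$u_M\le CR\qquad(n\le M\le\Lambda n).\tag{5.5}$$

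*Step 2: mixtures of $\nu_m$ and $\nu$.* We claim that, for $m\le n$ and $\frac1{4\Lambda}\le\theta\le1$,

$$\mathbb E\,W\big((1-\theta)\nu_m+\theta\nu,\ \nu\big)\le u_{\Lambda m}+CR\sqrt{n/m}.\tag{5.6}$$

Let $N=\Lambda m$, and let $\nu=\frac1N\sum_{l\le N}\kappa_l$ be any decomposition into probability measures. Generate a sample $Y_1,\dots,Y_n$ from $\nu$ by drawing, for each point, a uniform label $l$ and then a point with law $\kappa_l$. Let $S_l$ be the sum of the signs $\varepsilon_i$ over the points with label $l$. The law of $(S_l)$ is invariant under changes of sign of its coordinates. By (5.2), symmetrization and two uses of Jensen's inequality,

$$16n\ge\mathbb E\Big\|\sum_i\varepsilon_i(\delta_{Y_i}-\nu)\Big\|\ge\mathbb E\Big\|\sum_lS_l(\kappa_l-\nu)\Big\|\ge\mathbb E|S_1|\;\mathbb E\Big\|\sum_l\varepsilon_l(\kappa_l-\nu)\Big\|.$$

With $s=n/N\ge1/\Lambda$, we have $\mathbb E(S_1^2)=s$ and $\mathbb E(S_1^4)\le s+3s^2$. Hölder's inequality gives $\mathbb E|S_1|\ge\sqrt{s/(\Lambda+3)}$.

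The measure $\kappa$ of Lemma 2.1, constructed for $\nu$, therefore satisfies $\mathbb E\|\kappa-\nu\|\le C\sqrt{n/m}$, as well as $\mathbb E(W(\nu_m,\kappa))\le u_{\Lambda m}$. Apply (5.4) to $(1-\theta)\kappa+\theta\nu$. The triangle inequality and the convexity of $W^p$ yield (5.6).

*Step 3: removing the component $\theta\nu$.* The idea resembles sprinkling in percolation theory. Let $Y_1,Y_2,\dots$ be independent with law $\nu$. Fix $M\le n$, and put

$$m=\lceil M/2\rceil,\qquad N=\Lambda m,\qquad\theta=\frac1{4\Lambda},\qquad\eta=(1-\theta)\nu_m+\theta\nu.$$

Draw $N$ points as follows. With probability $1-\theta$, choose uniformly among $Y_1,\dots,Y_m$. With probability $\theta$, take the first unused point of $Y_{m+1},Y_{m+2},\dots$. Given $Y_1,\dots,Y_m$, this is an independent sample from $\eta$. By (2.1) and (5.6), its empirical measure $\eta_N$ satisfies

$$\mathbb E\big(W(\eta_N,\nu)\big)\le u_N+\mathbb E\big(W(\eta,\nu)\big)\le2u_{\Lambda m}+CR\sqrt{n/m}.$$

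Now condition on $Y_1,\dots,Y_M$, and let $D$ be the conditional mean of $W(\eta_N,\nu)$. The number $L$ of draws of the second kind is independent of the $Y_i$ and has mean $m/4$. So the event

$$\{L<m,\ \ W(\eta_N,\nu)\le4D\}$$

has conditional probability at least $\frac12$. Let $\lambda$ be the conditional mean of $\eta_N$ on this event. By convexity, $W(\lambda,\nu)\le4D$.

The draws of the first kind contribute to $\eta_N$ a measure with mean $(1-\theta)\nu_m$. On $\{L<m\}$, those of the second kind use each of $Y_{m+1},\dots,Y_M$ at most once, and no other point, since $2m-1\le M$. Consequently,

$$\lambda\le\frac2m\sum_{i\le M}\delta_{Y_i}\le4\nu_M.$$

Apply Lemma 5.3 b) with $\alpha=\nu_M$ and $K=4$, and (5.6) with sample size $M$ and $\theta=\frac12$. We obtain

$$u_M\le9\,u_{\Lambda M}+128\,u_{\Lambda m}+CR\sqrt{n/M}\qquad(M\le n).$$

Together with (5.5), this gives

$$V\le\frac{9+128\sqrt2}{\sqrt\Lambda}\,V+CR\sqrt n\le\frac V2+CR\sqrt n.$$

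Since $V$ is finite, (5.3) follows. □

## 6 Examples

We conclude by recovering (1.1) and by describing measures with the standard rate outside the line.

**The real line.** Truncating the argument of $f$ does not increase $|\nabla f|$, so it suffices to test functions with compactly supported derivative. For these, $\langle a,f\rangle=\int f'A\,dx$, where $A(x)=\langle a,\mathbb 1_{(x,\infty)}\rangle$. A Bessel system satisfies $\sum A_i^2\le F(1-F)$. Hölder's inequality then bounds $J_p(\mu)$ by (1.1).

Conversely, let $J_p(\mu)<\infty$, take $a_i=e_i$, and let the $f_i'$ be arbitrary continuous functions with compact support. By duality, $(A_i)_{i\le k}\,dx=w\,\mu$ for a vector function $w$ with $\int|w|^pd\mu\le J_p(\mu)$. Hence

$$\int\Big(\sum_{i\le k}A_i^2\Big)^{p/2}\rho^{1-p}\,dx\le J_p(\mu).$$

By Parseval's identity, $\sum_{i\le k}A_i^2\uparrow F(1-F)$. So $J_p(\mu)$ equals (1.1).

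**The distance $W_\infty$ on the line.** Let $\mu$ have density $\frac32\sqrt x$ on $[0,1]$. Writing $G(f)=\int f'\,W^o(F)\,dx$, with $W^o$ a standard Brownian bridge, we get

$$Z_\infty\le\sup_{0<t<1}t^{-1/3}|W^o(t)|<\infty\quad\text{a.s.}$$

By Corollary 5.2, the standard rate holds in $W_\infty$, although the density is not separated from zero. The condition in [B-L1, Corollary 5.12] is thus sufficient but not necessary. The discrepancy comes from formula (5.7) there, where the limit of $J_p^{1/p}$ should retain the weight $\sqrt{t(1-t)}$.

**The interval and the circle.** For the uniform law on $[0,1]$, we have $\lambda_k=\pi^2k^2$, and Corollary 4.2 gives the limit $\frac16$, in agreement with [B-L1, Theorem 4.7]. On $\mathbb R/\mathbb Z$, the eigenvalues $4\pi^2k^2$ are double, and the limit is $\frac1{12}$.

**Planar measures of dimension close to two.** The single direction in Lemma 3.4 does not force Hausdorff dimension one. Fix $0<2r<s<1$, and consider the four-corner Cantor set of ratio $r$, whose dimension is $\log4/\log(1/r)$. Join the center of each square of generation $k\ge1$ to the center of its parent, and spread the mass $(s/4)^k$ uniformly on this segment. Add the natural probability measure of the Cantor set, and normalize.

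The resulting measure is a $1$-Lipschitz image of the corresponding measure on the completed abstract tree, so it suffices to study the latter. There $G(f)=\int f'(t)\,G(\mathbb 1_{T_t})\,dt$, where $T_t$ is the part of the tree beyond $t$.

On the $4^k$ segments of generation $k$, the mass of $T_t$ is $O(4^{-k})$. Along each of them, $G(\mathbb 1_{T_t})$ is a time-changed Brownian bridge. The maximum of its modulus over the generation thus has mean $O(\sqrt k\,2^{-k})$, while the density is of order $(s/4r)^k$. Therefore

$$\mathbb E(Z_\infty)\le C_{r,s}\sum_{k\ge1}\sqrt k\,(2r/s)^k<\infty.$$

This measure has the standard rate in every $W_p$, $1\le p\le\infty$. It has a component whose dimension tends to $2$ as $r\to\frac12$.
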